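# Convexity-Preserving Federated Consensus on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Two consensus steps are common in federated learning on manifolds. The Karcher mean obeys Jensen's inequality. The tangent space mean needs only the sum of the clients' messages, as secure aggregation requires. We ask whether one rule can do both, allowing any smooth encoding by the clients and any decoding by the server. On every non-flat symmetric space, such a rule for $k$ clients needs messages of at least $k$ real numbers, and this order is optimal. We then ask only that the output lie in the convex hull of the clients' models, with all clients using the same encoder. A message length independent of $k$ is now possible exactly when the symmetric space is flat or has rank one. In particular, it is possible for PCA, while kPCA needs length $\Theta(k)$. The lower bounds combine a point–line incidence configuration with the algebraic independence of arclengths.

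## 1 Introduction

In federated learning (FL) over an $m$-dimensional Riemannian manifold $\mathcal M$, a server and $n$ clients solve
$$\min_{x\in\mathcal M}\ \frac1n\sum_{i=1}^n f_i(x).$$
In each round, $k$ clients start from the server's point $x_t$ and compute local models $y_1,\dots,y_k$, which the server must merge. Li and Ma [1] compare two ways to do this, the Karcher mean
$$x_{t+1}=\arg\min_x\sum_{i=1}^k \operatorname{dist}^2(x,y_i), \tag{1}$$
and their tangent space mean
$$x_{t+1}=\operatorname{Exp}_{x_t}\Big(\frac1k\sum_{i=1}^k\operatorname{Log}_{x_t}y_i\Big). \tag{2}$$

Each keeps a different property of the arithmetic mean. Rule (1) respects convexity. Its output satisfies every closed convex constraint that all clients satisfy, and a convex loss at the output is at most its average over the clients.

Rule (2) is *additive*. The server needs only the sum of the messages, and their length does not depend on $k$. The rule can therefore be run under secure aggregation [2], which reveals a sum and nothing else.

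This suggests the question studied here:

> Can (2) be repaired, by another retraction or by finitely many extra statistics such as higher moments, so that it remains additive and respects convexity?

The answer separates the two applications in [1], PCA on the sphere and kPCA on the Stiefel manifold $\mathrm{St}(d,r)$.

### 1.1 Main Contributions

1. On every non-flat symmetric space, the shortest additive rule obeying Jensen's inequality has message length between $k$ and $mk$ (Theorem 1).
2. For staying in the convex hull, we classify the symmetric spaces. Length $m$ suffices exactly in constant curvature, and bounded length suffices in rank one. All other symmetric spaces need length $\Theta(k)$, as does $\mathrm{St}(d,r)$ for $d\ge5$, $r\ge2$ (Theorems 2 and 3).
3. The obstruction to Jensen's inequality is robust. With client weights, every rule of a given length violates the inequality by at least a fixed power of the radius of the domain, even if its encoder is discontinuous (Theorem 4).

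To our knowledge, these are the first lower bounds for convexity-preserving means that grow with the number of clients.

### 1.2 Related Work

**Federated optimization on manifolds.** Later methods replace (2) by projected averages [3] or by averages of transported gradients [4]. Pautrel et al. [5] describe several such rules through a client submission and a server map. These papers analyze particular rules, whereas our lower bounds cover all additive ones. In Euclidean space, Boudou et al. [6] show that only positively affine gradient aggregation preserves monotonicity, which is a different property.

**Means and convexity.** The convexity properties of (1) are classical [7, 8]. Émery and Mokobodzki [9] study the set of all points satisfying Jensen's inequality for a given measure. Afsari, Tron and Vidal [10] relate combinations of the form (2) to convex hulls in constant nonnegative curvature. Lytchak and Petrunin [11] describe convex sets in generic metrics. The closest earlier obstruction is Beltrami's theorem [12], which settles averaging in a chart, that is, messages of length $m$. Our rule in rank one is the known extrinsic mean [13], which is projector averaging in distributed PCA [14].

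**Computing from sums.** Wagstaff et al. [15] show that continuous sum-decompositions of the maximum of $k$ numbers need length $k$. Amir et al. [16] show that length $2mk+1$ suffices to encode a multiset, and our general upper bound is this fact. Our lower bounds concern tasks that have many valid outputs and that need only length $m$ in flat space. Rank arguments for smooth protocols go back to Abelson [17], and counting transcendence degrees is standard in algebraic complexity [18]. We also use Elekes's grid [19] and a theorem of Ostrowski [20].

## 2 Preliminaries on Riemannian Geometry

We write $\operatorname{Log}_x=\operatorname{Exp}_x^{-1}$, and $\gamma_\xi$ for the geodesic with initial unit velocity $\xi$.

All models lie in an open ball $U=B(o,\rho)$, where $\rho$ is below a threshold depending only on $\mathcal M$ and $o$. In particular, two points of $U$ are joined by a unique geodesic in $U$, and $\operatorname{dist}^2(\cdot,y)$ has positive definite Hessian on $\overline U$ for $y\in U$. Our lower bounds hold however small $\rho$ is, so they are unrelated to cut loci or topology.

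**Definition 1 (Convexity).** A set $C\subset U$ is convex if it contains the geodesic segment between any two of its points. A function $f:U\to\mathbb R$ is convex if it is convex along these segments.

A convex function has a subgradient $g$ at every $b\in U$:
$$f(y)\ge f(b)+\langle g,\operatorname{Log}_by\rangle\qquad(y\in U). \tag{3}$$
If $f$ is 1-Lipschitz, then $\|g\|\le1$.

**Definition 2 (Symmetric space).** A connected manifold is symmetric if the geodesic reflection at each point extends to an isometry. Its rank is the largest dimension of a flat totally geodesic submanifold.

Further background is in Appendix A. The main proofs are in Appendix B.

## 3 Additive Consensus Rules

Fix $k\ge2$.

**Definition 3 (Additive rule).** An additive rule of length $N$ consists of $C^\infty$ encoders $\Psi_1,\dots,\Psi_k:U\to\mathbb R^N$ and an arbitrary decoder $\Phi:\mathbb R^N\to U$. Its output is
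$$A(y_1,\dots,y_k)=\Phi\Big(\sum_{i=1}^k\Psi_i(y_i)\Big).$$
The rule is *anonymous* if all encoders are equal.

Encoders and decoder may depend on $k$, $U$ and $x_t$ in any way. With $o=x_t$, rule (2) is anonymous and has length $m$.

**Definition 4 (Convexity properties).** A rule has the *Jensen property* if
$$f(A(y_1,\dots,y_k))\le\frac1k\sum_i f(y_i)$$
for all inputs and all convex $f$. It has the *hull property* if its output lies in every compact convex subset of $U$ containing the inputs.

Let $N_J(k)$ be the least length of an additive rule with the Jensen property. Let $N_H(k)$ be the least length of an anonymous additive rule with the hull property. Anonymity is needed in the second definition to exclude the rule that always returns $y_1$.

Our upper bounds rest on a standard fact.

**Lemma 1.** *Suppose $b,y_i\in U$ and $\sum_iw_i\operatorname{Log}_by_i=0$, where $w_i>0$ and $\sum_iw_i=1$. Then $f(b)\le\sum_iw_if(y_i)$ for every convex $f$, and $b$ lies in every compact convex subset of $U$ containing the $y_i$.*

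**Lemma 2.** *On any manifold, the Karcher mean is the output of an additive rule of length $mk$, and of an anonymous one of length $2mk+1$. Hence $N_J(k)\le mk$ and $N_H(k)\le2mk+1$.*

The rules in Lemma 2 let the server recover all the models. The question is whether much shorter messages can work.

## 4 Message length analysis

We use two geometric assumptions. Both concern arbitrarily small pieces of submanifolds.

**Assumption 1 (Curved surface).** A totally geodesic surface $X$ of constant nonzero curvature passes through $o$.

**Assumption 2 (Curved surface times a line).** A totally geodesic submanifold isometric to $X\times I$ passes through $o$, where $X$ is a surface of constant nonzero curvature and $I$ is an open interval.

**Lemma 3.** *Assumption 1 holds on every non-flat symmetric space. Both assumptions hold on non-flat symmetric spaces of rank at least two, and on $\mathrm{St}(d,r)$ with the Frobenius metric when $d\ge5$ and $2\le r\le d$.*

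**Theorem 1 (Jensen property).** *Under Assumption 1,*
$$k\le N_J(k)\le mk.$$

**Theorem 2 (Hull property).** *Under Assumption 2,*
$$k+1\le N_H(k)\le2mk+1.$$
*The lower bound holds even if we require only that inputs on a common geodesic segment give an output on that segment.*

**Theorem 3 (Symmetric spaces).** *Let $\mathcal M$ be a symmetric space of dimension $m$. For every $k\ge2$:*

| $\mathcal M$ | Jensen property | Hull property |
|---|---|---|
| flat | $N_J=m$ | $N_H=m$ |
| constant nonzero curvature | $k\le N_J\le mk$ | $N_H=m$ |
| rank one, nonconstant curvature | $k\le N_J\le mk$ | $m<N_H\le\binom{m+2}{2}$ |
| non-flat, rank at least two | $k\le N_J\le mk$ | $k+1\le N_H\le2mk+1$ |

**Remark 1.** Some regularity is needed in Definition 3, because a scalar encoder with rationally independent values encodes the whole multiset. On the spaces of Lemma 3, the lower bounds of Theorems 1 and 2 use smoothness only on some nonempty open subset of $U$. They therefore cover piecewise smooth encoders.

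With client weights, no regularity is needed at all. A *weighted rule* of length $N$ outputs $\Phi(\sum_iw_i\Psi(y_i))$, where $\Psi:U\to\mathbb R^N$ and $\Phi:\mathbb R^N\to U$ are arbitrary maps. Its *defect* is the supremum of
$$f\Big(\Phi\Big(\sum_iw_i\Psi(y_i)\Big)\Big)-\sum_iw_if(y_i)$$
over finite configurations, probability vectors $w$, and 1-Lipschitz convex $f$. Let $\varepsilon_N(\rho)$ be the infimum of the defect over these rules.

**Theorem 4 (Approximate Jensen property).** *Under Assumption 1, for every $N$ there are $c,q>0$ such that $\varepsilon_N(\rho)\ge c\rho^q$ for all sufficiently small $\rho$. Conversely, on any manifold, $\varepsilon_N(\rho)=O(\rho^{D+1})$ when $N\ge\binom{m+D}{D}$.*

Thus every polynomial order of accuracy is attainable, but no fixed length attains them all.

Theorems 1 and 2 follow from one geometric fact: in constant nonzero curvature, arclength cannot be recovered algebraically from finitely many numbers attached to the point and finitely many attached to the geodesic.

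**Proposition 1.** *Let $X$ be a surface of constant nonzero curvature, and let $\delta>0$. Let $\Omega$ be a nonempty open set of unit tangent vectors whose geodesics are defined on $[-\delta,\delta]$. For no $D$ are there maps $a:X\to\mathbb R^D$ and $c:\Omega\to\mathbb R^D$, continuous or not, such that*
$$t\ \text{ is algebraic over the field }\ \mathbb Q\big(a(\gamma_\xi(t)),\,c(\xi)\big)\qquad\text{for all }\xi\in\Omega,\ |t|\le\delta.$$

**Remark 2.** Nonzero curvature alone does not imply Proposition 1. The classical Darboux metric $x(dx^2+dy^2)$ on $x>0$ has curvature $1/(2x^3)$. Its non-horizontal geodesics are $x=c^2+(y-y_0)^2/(4c^2)$, with arclength element $x\,dy/c$. Arclength on each is therefore a cubic polynomial in $y$.

## 5 Consequences for PCA and kPCA

**PCA.** On the sphere, (2) does not have the hull property. Take two clients at distance $s$ from $x_t$, subtending an angle $2\varphi\in(0,\pi)$. Rule (2) moves a distance $s\cos\varphi$ along the bisector, while the clients' geodesic crosses the bisector at distance $\arctan(\tan s\cos\varphi)$.

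The repair costs no extra communication: average $y_i/\langle y_i,x_t\rangle$ and normalize. For complex PCA, on $\mathbb{CP}^{d-1}$, averaging projectors has the hull property. In dimension $m\ge2$, neither problem admits the Jensen property with bounded length.

**kPCA.** The analogous step on the Stiefel manifold takes the polar factor of $\sum_iY_i$. Consider the geodesic
$$Y(t)=\big[\,e_1\cos t+e_2\sin t,\ \ e_3\cos2t+e_4\sin2t\,\big],$$
with three clients at $t=0,0,\theta$. The columns of the output have angles
$$\frac\theta3-\frac{\theta^3}{81}+O(\theta^5)\qquad\text{and}\qquad\frac{2\theta}3-\frac{8\theta^3}{81}+O(\theta^5).$$
The second is not twice the first, so the output leaves the geodesic.

Theorem 2 shows that, for $d\ge5$ and $r\ge2$, every anonymous rule of length at most $k$ leaves some geodesic segment. The same holds on the Grassmannian $\mathrm{Gr}(d,r)$ for $2\le r\le d-2$, and on positive definite matrices of size at least two with the affine-invariant metric.

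## 6 Conclusions

On symmetric spaces, additive consensus with bounded messages is compatible with Jensen's inequality only in the flat case. It is compatible with the hull property only in the flat and rank-one cases.

These results concern one deterministic consensus step and do not preclude convergence of algorithms that use (2). We have not determined the constants in the $\Theta(k)$ bounds or the best exponent in Theorem 4. Several adaptive sums, and damped rules that count $x_t$ among the points being averaged, are also left open.

## Appendix A. Detailed Preliminary Results

We use three classical results.

**Ostrowski's theorem** [20]. Let $F\supset\mathbb C$ be a field of meromorphic functions on a disc, closed under differentiation. Let $t_1,\dots,t_E$ be holomorphic functions with derivatives in $F$. If they are algebraically dependent over $F$, then some nontrivial $\mathbb C$-linear combination of them lies in $F$.

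**Beltrami's theorem** [12]. A metric has local charts taking geodesics to straight lines if and only if it has constant curvature. The gnomonic and Klein charts are such charts.

**Rank-one models** [22, Ch. 3; 23, §19]. A rank-one symmetric space of nonconstant curvature is locally a projective or hyperbolic space over $\mathbb C$, $\mathbb H$ or $\mathbb O$. Its points are represented smoothly by rank-one idempotent matrices $\Pi(y)$, lying in a real vector space of dimension at most $\binom{m+2}2$. After scaling the metric, $\operatorname{Re}\operatorname{tr}(\Pi(x)\Pi(y))$ equals $\cos^2\operatorname{dist}(x,y)$ in the projective case and $\cosh^2\operatorname{dist}(x,y)$ in the hyperbolic case.

**Proof of Lemma 3.** All the spaces are homogeneous, so the base point is immaterial.

A symmetric space is locally a product of a Euclidean space and irreducible non-flat factors [21]. In a non-flat factor with Cartan decomposition $\mathfrak k\oplus\mathfrak p$, take a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ and a restricted root $\alpha$ with dual vector $H_\alpha$. Take $v\ne0$ in the corresponding root subspace of $\mathfrak p$. Then $\operatorname{span}(H_\alpha,v)$ is the standard Lie triple system tangent to a totally geodesic surface of curvature $\pm|\alpha|^2$.

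If $\mathcal M$ has rank at least two, choose $H_0\ne0$ in $\ker\alpha\subset\mathfrak a$ or in another factor. It is orthogonal to $H_\alpha$ and $v$ and commutes with both. Adding it gives a Lie triple system tangent to $X\times I$.

On $\mathrm{St}(d,r)$, the isometry
$$Y\mapsto\operatorname{diag}(I_3,-I_{d-3})\,Y\operatorname{diag}(I_j,-I_{r-j})$$
has the totally geodesic fixed set $\mathrm{St}(3,j)\times\mathrm{St}(d-3,r-j)$. Take $j=1$ if $r\le d-2$, and $j=3$ otherwise. The first factor is $S^2$ or $O(3)$, which has constant positive curvature. The second has positive dimension. ∎

The next lemma extends arclength to convex functions. Constructions of this kind are familiar in the theory of barycenters; compare [8, 9].

**Lemma 4.** *If $\rho$ is small enough, then for every unit-speed geodesic segment $\gamma$ in $U$ there are convex 2-Lipschitz functions $f_\pm:U\to\mathbb R$ with*
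$$f_++f_-\ge0,\qquad f_\pm(\gamma(t))=\pm t.$$

**Proof.** After shifting the parameter, assume $\gamma(0)\in U$. Use Fermi coordinates $(t,\nu)\in\mathbb R\times\mathbb R^{m-1}$ along the extension of $\gamma$. On $U$ we have $|t|,|\nu|\le3\rho$.

The quantities $g_{ij}-\delta_{ij}$ and $\partial_tg_{ij}$ are $O(|\nu|^2)$, and all first derivatives of $g_{ij}$ are $O(|\nu|)$. By compactness, the constants are uniform in $\gamma$. Hence all Christoffel symbols are $O(|\nu|)$, and $\Gamma^t_{tt}=O(|\nu|^2)$. For some $C$ and every vector $v=(\alpha,\beta)$,
$$|\Gamma(v,v)|\le C|\nu|(\alpha^2+|\beta|^2)$$
and
$$\begin{aligned}|\operatorname{Hess}t(v,v)|&\le C\big(|\nu|^2\alpha^2+|\nu||\alpha||\beta|+|\nu||\beta|^2\big)\\&\le(C+C^2)|\nu|^2\alpha^2+\big(\tfrac14+C|\nu|\big)|\beta|^2.\end{aligned}$$

Put $\Lambda=4C+C^2$ and $h=(1+\Lambda t^2)|\nu|^2$, and assume $\Lambda(3\rho)^2\le1/16$. The coordinate derivatives satisfy $|Dh|\le3|\nu|$ and
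$$D^2h(v,v)=2\Lambda|\nu|^2\alpha^2+8\Lambda t\alpha\langle\nu,\beta\rangle+2(1+\Lambda t^2)|\beta|^2\ge\Lambda|\nu|^2\alpha^2+|\beta|^2.$$
Therefore
$$\operatorname{Hess}h(v,v)\ge(C+C^2)|\nu|^2\alpha^2+(1-3C|\nu|^2)|\beta|^2.$$
For small $\rho$ this dominates $|\operatorname{Hess}t(v,v)|$. So $f_\pm=h\pm t$ are convex, and their gradients have norm at most 2. ∎

## Appendix B. Proofs

### B.1 Upper bounds

**Proof of Lemma 1.** Averaging (3) gives the inequality.

Let $C$ be a compact convex set containing the $y_i$, and suppose $b\notin C$. Let $z\in C$ be nearest to $b$, and let $\sigma:[0,1]\to U$ be the geodesic from $z$ to $b$. The segment from $z$ to $y_i$ lies in $C$, so $\langle\operatorname{Log}_zb,\operatorname{Log}_zy_i\rangle\le0$.

The strictly convex function $\phi_i(s)=\operatorname{dist}^2(\sigma(s),y_i)$ thus has $\phi_i'(0)\ge0$, and so $\phi_i'(1)>0$. But
$$\sum_iw_i\phi_i'(1)=-2\Big\langle\sum_iw_i\operatorname{Log}_by_i,\sigma'(1)\Big\rangle=0,$$
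a contradiction. ∎

**Proof of Lemma 2.** At a point of $\partial U$, moving radially inward strictly decreases the distance to every $y_i\in U$. So the minimizer of (1) over $\overline U$ is interior, and it satisfies Lemma 1 with equal weights. It remains to recover the inputs from a sum.

For length $mk$, client $i$ places its normal coordinates in the $i$-th block.

For the anonymous rule we give the usual dimension argument; compare [16]. Let $\Theta(y)$ list the monomials of degree at most $k$ in the normal coordinates of $y$. By Newton's identities, $\sum_i\Theta(y_i)$ determines the image of the multiset under every linear form. It therefore determines the multiset.

Put $\Delta=\sum_i\Theta(y_i)-\sum_i\Theta(y_i')$, and let $B$ range over matrices with $2mk+1$ rows. The triples $(B,y,y')$ with $\Delta\ne0$ and $B\Delta=0$ form a submanifold of codimension $2mk+1$. Its dimension is less than that of the space of matrices, so some $B$ occurs in no such triple. Take $\Psi=B\Theta$. ∎

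### B.2 Algebraic independence of arclengths

Let $X$ have curvature $\kappa\ne0$. Use the gnomonic or Klein chart centered at a given point. Consider a line $\ell$ at Euclidean distance $h_\ell$ from the origin. For $p\in\ell$, let $u_{p\ell}$ be its signed Euclidean distance from the foot of the perpendicular, so that $|p|^2=h_\ell^2+u_{p\ell}^2$.

Dilate the chart picture by a small factor $s$. The signed Riemannian distance from the foot of $s\ell$ to $sp$ is
$$t_{p\ell}(s)=T_\kappa\Big(\frac{su_{p\ell}}{A_\ell(s)}\Big),\qquad A_\ell(s)=\sqrt{1+\kappa s^2h_\ell^2},\qquad T_\kappa(y)=\int_0^y\frac{dv}{1+\kappa v^2}.$$
This function is holomorphic near $s=0$, and differentiation gives
$$t_{p\ell}'(s)=\frac{u_{p\ell}}{(1+\kappa s^2|p|^2)\,A_\ell(s)}. \tag{4}$$

For an integer $n$, Elekes's grid consists of the points $\{1,\dots,n\}\times\{1,\dots,2n^2\}$ and the lines $y=ax+b$ with integers $1\le a\le n$ and $1\le b\le n^2$. It has $2n^3$ points, $n^3$ lines and $n^4$ incidences.

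By compressing vertically and rotating, we can make all line directions as close as we wish to a prescribed direction. We then translate so that:

- the $h_\ell$ are distinct and nonzero;
- the $|p|$ are distinct;
- every $u_{p\ell}$ is nonzero.

This only requires the origin to avoid finitely many lines. We call the result a *generic grid*.

**Lemma 5.** *For a generic grid, the $n^4$ functions $t_{p\ell}(s)$ are algebraically independent over $\mathbb C$.*

**Proof.** Let $F$ be the field generated over $\mathbb C(s)$ by all the $A_\ell$. By (4), $t_{p\ell}'\in F$. By Ostrowski's theorem, it suffices to show that $\sum\lambda_{p\ell}t_{p\ell}\in F$, with $\lambda_{p\ell}\in\mathbb C$, forces all $\lambda_{p\ell}$ to vanish.

The polynomials $A_\ell^2$ are nonconstant, squarefree and pairwise coprime. So the products of subsets of the $A_\ell$ form a basis of $F$ over $\mathbb C(s)$. Differentiation preserves the $\mathbb C(s)$-span of each basis element.

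Differentiate $\sum\lambda_{p\ell}t_{p\ell}$ and compare the components along $A_\ell$. For some rational function $R_\ell$,
$$\sum_{p\in\ell}\frac{\lambda_{p\ell}u_{p\ell}}{(1+\kappa s^2|p|^2)A_\ell}=(R_\ell A_\ell)'. \tag{5}$$

Fix $p\in\ell$ and continue (5) to a complex root $s_0$ of $1+\kappa s^2|p|^2$. There $A_\ell(s_0)^2=u_{p\ell}^2/|p|^2\ne0$, so $A_\ell$ is holomorphic and nonzero near $s_0$. The right side is the derivative of a meromorphic function and has residue zero.

On the left, only the term of $p$ can have a pole at $s_0$, because the $|p|$ are distinct. Its residue is a nonzero multiple of $\lambda_{p\ell}$. Hence $\lambda_{p\ell}=0$. ∎

**Proof of Proposition 1.** Suppose $a$ and $c$ exist. Take $n>3D+1$ and $\xi_0\in\Omega$. Center the chart at the base point of $\xi_0$, and choose a generic grid whose directions are close to $\xi_0$. For small $s>0$, the dilated grid has diameter less than $\delta$. The suitably oriented unit tangents of its lines at its points all lie in $\Omega$.

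By Lemma 5, each nonzero rational polynomial in the $t_{p\ell}(s)$ is a nonzero analytic function of $s$, and so has countably many zeros. We can therefore fix a small $s$ for which the $n^4$ *numbers* $t_{p\ell}=t_{p\ell}(s)$ are algebraically independent over $\mathbb Q$.

On each line choose a grid point $p_\ell$, and let $\xi_\ell\in\Omega$ be the tangent at $sp_\ell$. By hypothesis, $t_{p\ell}-t_{p_\ell\ell}$ is algebraic over $\mathbb Q(a(sp),c(\xi_\ell))$. So all $t_{p\ell}$ are algebraic over the field generated by the $a(sp)$, the $c(\xi_\ell)$ and the $t_{p_\ell\ell}$. This field has at most
$$2n^3D+n^3(D+1)<n^4$$
generators, a contradiction. ∎

### B.3 The Jensen property

**Proof of Theorem 1.** The upper bound is Lemma 2. Suppose a rule with the Jensen property has $N<k$.

Shrink $X$ so that it lies in $U$. Choose a nonempty open set $\Omega$ and $\delta>0$ such that $\gamma_\xi$ stays in $X$ on $(-2\delta,2\delta)$ for $\xi\in\Omega$. Fix $\xi\in\Omega$, write $\gamma=\gamma_\xi$, and put
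$$S(t_1,\dots,t_k)=\sum_i\Psi_i(\gamma(t_i)),\qquad |t_i|<2\delta.$$

Two configurations $t,t'$ with $S(t)=S(t')$ have the same output $b$. By Lemma 4,
$$0\le f_+(b)+f_-(b)\le\frac1k\sum_it_i-\frac1k\sum_it_i'.$$
Exchanging $t$ and $t'$ shows that $\sum_it_i$ is constant on the fibers of $S$. Near a point where $dS$ has its largest rank, the rank is constant. At every such point, the constant rank theorem gives
$$\lambda\in\ker dS\ \Longrightarrow\ \sum_i\lambda_i=0. \tag{6}$$

Fix such a point $t^*$. The columns of $dS$ are $v_j(t_j)=(\Psi_j\circ\gamma)'(t_j)$. By (6), there is $c\in\mathbb R^N$ with $c\cdot v_j(t_j^*)=1$ for all $j$.

Since $N<k$, some column $i$ is in the span of the others. Those other columns already attain the largest rank. So for *every* $t\in(-2\delta,2\delta)$ we can write
$$v_i(t)=\sum_{j\ne i}\mu_jv_j(t_j^*),$$
and the rank is still the largest when $t_i^*$ is replaced by $t$. By (6), $\sum_{j\ne i}\mu_j=1$, and hence $c\cdot v_i(t)=1$. Integration gives
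$$t=c\cdot\Psi_i(\gamma(t))-c\cdot\Psi_i(\gamma(0)).$$

Take $a=(\Psi_1,\dots,\Psi_k)$, and attach to $\xi$ the vector $c$ and the number $c\cdot\Psi_i(\gamma(0))$. After padding with zeros, these maps contradict Proposition 1. ∎

### B.4 The hull property

**Proof of Theorem 2.** The upper bound is Lemma 2. Suppose an anonymous rule with encoder $\Psi$ and length $N\le k$ preserves geodesic segments.

Shrink $X\times I$ so that it is embedded in $U$. On it, put $\psi=(1,\Psi)$, with values in $\mathbb R^{N+1}$. For a unit tangent $\xi$ of $X$, write
$$\psi_\xi(t,z)=\psi(\gamma_\xi(t),z).$$
Straight segments in the $(t,z)$-plane are geodesic segments of $\mathcal M$.

*Step 1: localization.* Let $O_j(\xi,z)$ be the span of the partial derivatives of $\psi_\xi$ of order at most $j$ at $(0,z)$. Its dimension is lower semicontinuous. So on some nonempty open set of pairs $(\xi,z)$, the dimensions of $O_0,\dots,O_{N+1}$ are all constant. They lie between 1 and $N+1$, so $O_J=O_{J+1}$ there for some $J\le N$.

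Translate $z$, and choose a nonempty open set $\Omega$ and $\delta>0$, so that $(\gamma_\xi'(t),z)$ stays in this open set whenever $\xi\in\Omega$ and $(t,z)\in R=[-2\delta,2\delta]^2$.

Fix $\xi\in\Omega$. The spaces $O_J$ form a smooth subbundle over $R$ that is closed under differentiation. They are therefore all equal to one subspace $E$, and $E=\operatorname{span}\psi_\xi(R)$.

*Step 2: each segment satisfies a linear equation.* For $0<\epsilon<1$, let $\ell_\epsilon=\{(t,\epsilon t):|t|\le\delta\}$. We claim that $\psi_\xi(\ell_\epsilon)$ does not span $E$.

Otherwise, the images of $\ell_\epsilon$ and $R$ under $\Psi$ have the same affine hull $\mathcal A$, of dimension at most $N\le k$. The velocities of $\Psi$ along $\ell_\epsilon$ then span the direction space of $\mathcal A$. Consider
$$G(t_1,\dots,t_k;h)=\sum_i\Psi(\gamma_\xi(t_i),\epsilon t_i+h)\in k\mathcal A.$$
We can choose $t\in(-\delta,\delta)^k$ at which $G(\cdot\,;0)$ is a submersion into $k\mathcal A$. By the implicit function theorem, $G(t';h)=G(t;0)$ for some nearby $t'$ and some small $h\ne0$. The common output must lie on both $\ell_\epsilon$ and its disjoint vertical translate, which is impossible.

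This proves the claim. So there is a unit vector $c_\epsilon\in E$ with
$$c_\epsilon\cdot\psi_\xi(t,\epsilon t)=0\qquad(|t|\le\delta). \tag{7}$$

*Step 3: letting the slope tend to zero.* Put $a_j(p)=\partial_z^j\psi(p,0)$. These functions on $X$ do not depend on $\xi$. Taylor expansion of (7) gives, uniformly in $|t|\le\delta$,
$$\sum_{j=0}^Jt^jw_{j,\epsilon}(t)=O(\epsilon^{J+1}),\qquad w_{j,\epsilon}(t)=\frac{\epsilon^j}{j!}\,c_\epsilon\cdot a_j(\gamma_\xi(t)). \tag{8}$$

The expression $\max_{j\le J}\sup_{|t|\le\delta}|c\cdot a_j(\gamma_\xi(t))|$ is a norm on $E$. Indeed, if it vanishes, differentiation in $t$ shows that $c\perp O_J=E$. It follows that $M_\epsilon=\max_j\|w_{j,\epsilon}\|_\infty$ is at least a positive constant times $\epsilon^J$.

Divide (8) by $M_\epsilon$. The functions $w_{j,\epsilon}/M_\epsilon$ are bounded and lie in fixed finite-dimensional spaces. Along a sequence $\epsilon\to0$, they converge to limits that are not all zero. We obtain vectors $c_0,\dots,c_J$ such that
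$$\sum_{j=0}^Jt^j\,c_j\cdot a_j(\gamma_\xi(t))=0\qquad(|t|\le\delta), \tag{9}$$
and at least one coefficient function $c_j\cdot a_j(\gamma_\xi(t))$ is not identically zero.

*Step 4: keeping a coefficient nonzero.* The tuples $(c_0,\dots,c_J)$ solving (9) form the kernel of a positive semidefinite quadratic form, namely the integral of the square of the left side. This form depends continuously on $\xi$. Choose $\xi_0\in\Omega$ where its rank is largest. Near $\xi_0$ the rank is constant, so the orthogonal projection onto the kernel is continuous.

Take the tuple from Step 3 at $\xi_0$. One of its coefficient functions is nonzero at some $t_0\in(-\delta,\delta)$. Projecting the tuple gives solutions $c(\xi)$ of (9) for which that coefficient is nonzero for all $(\xi,t)$ near $(\xi_0,t_0)$.

For these pairs, $t-t_0$ is algebraic over
$$\mathbb Q\big(a_0(\gamma_\xi(t)),\dots,a_J(\gamma_\xi(t)),\,c(\xi),\,t_0\big).$$
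The vectors $\gamma_\xi'(t_0)$ fill an open set and determine $\xi$. This contradicts Proposition 1. ∎

### B.5 The classification

**Proof of Theorem 3.** The entries that grow with $k$ follow from Lemma 3 and Theorems 1 and 2.

Either property forces $A(y,\dots,y)=y$, as one sees by using $f=\operatorname{dist}^2(\cdot,y)$ or the set $\{y\}$. So the smooth map $y\mapsto\sum_i\Psi_i(y)$ is injective, and $N\ge m$.

In the flat case, the arithmetic mean has both properties. In constant curvature, averaging in a gnomonic or Klein chart has the hull property, since the chart takes convex sets to convex sets.

Conversely, suppose an anonymous rule with the hull property has length $m$. Its encoder $\Psi$ is injective. By the constant rank theorem, it maps some open set $V$ diffeomorphically onto a Euclidean ball.

Let $\sigma\subset V$ be a geodesic segment and let $y,y'\in\sigma$. Define $z\in V$ by
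$$k\Psi(z)=\Psi(y)+(k-1)\Psi(y').$$
Then $z=A(z,\dots,z)=A(y,y',\dots,y')\in\sigma$. The compact arc $\Psi(\sigma)$ is thus closed under a fixed nontrivial convex combination, so it is a straight segment. Beltrami's theorem and homogeneity show that $\mathcal M$ has constant curvature.

Finally, let $\mathcal M$ have rank one and nonconstant curvature. Take $\Psi=\Pi$, and let $\vartheta=\sin^2$ in the projective case and $\vartheta=\sinh^2$ in the hyperbolic case. The sum $\sum_i\Pi(y_i)$ determines the function
$$x\mapsto\sum_i\vartheta(\operatorname{dist}(x,y_i)).$$
Let the decoder return a minimizer $b$ over $\overline U$. As in Lemma 2, $b$ is interior. With $d_i=\operatorname{dist}(b,y_i)$, stationarity gives
$$\sum_i\frac{\vartheta'(d_i)}{d_i}\operatorname{Log}_by_i=0,$$
where the coefficient is 2 when $d_i=0$. All coefficients are positive, so Lemma 1 gives the hull property. ∎

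### B.6 The approximate Jensen property

**Proof of Theorem 4.** For the lower bound, fix a generic grid with $n=3N+4$, in the chart of $X$ centered at $o$. Let $Z\subset\mathbb R^{n^4}$ be the set of arrays
$$(c_\ell\cdot a_p)_{p\in\ell},\qquad a_p,c_\ell\in\mathbb R^{N+1}.$$
Their entries are $n^4$ polynomials in $3n^3(N+1)<n^4$ variables. So some nonzero real polynomial $Q$ vanishes on $Z$.

Write $\mathbf t(s)=(t_{p\ell}(s))$. By Lemma 5, $Q(\mathbf t(s))$ is analytic and not identically zero near $0$. Hence, for some $c_1,q>0$ and all small $s>0$,
$$|Q(\mathbf t(s))|\ge c_1s^q. \tag{10}$$

Take $s=c_2\rho$, with $c_2$ small enough that the dilated grid lies in $U$. Consider a weighted rule with defect $\varepsilon$. We may assume $\varepsilon\le1$.

Fix a line $\ell$. Let $(\lambda_p)_{p\in\ell}$ satisfy
$$\sum_p|\lambda_p|=1,\qquad\sum_p\lambda_p\,(1,\Psi(sp))=0.$$
Twice the positive and negative parts of $\lambda$ are probability vectors with the same output $b$. Applying Lemma 4 at $b$ gives
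$$0\le f_+(b)+f_-(b)\le2\sum_p\lambda_pt_{p\ell}(s)+4\varepsilon.$$
The same holds for $-\lambda$, so $|\sum_p\lambda_pt_{p\ell}(s)|\le2\varepsilon$. By duality of the $\ell^1$ and $\ell^\infty$ norms, there is $c_\ell\in\mathbb R^{N+1}$ with
$$|t_{p\ell}(s)-c_\ell\cdot(1,\Psi(sp))|\le2\varepsilon\qquad(p\in\ell).$$

Thus $\mathbf t(s)$ is within $2\varepsilon$ of $Z$ in the maximum norm. Since $Q$ is Lipschitz on bounded sets, $|Q(\mathbf t(s))|\le C\varepsilon$, with $C$ independent of the rule and of $\rho$. Together with (10), this gives $\varepsilon\ge c\rho^q$.

For the upper bound, let $\Psi(y)$ list the monomials of degree at most $D$ in $\operatorname{Log}_oy$. The decoder chooses any weighted configuration in $U$ with the received moments and returns its weighted Karcher mean $b$.

Uniformly in $b\in U$, the map $v\mapsto\operatorname{Log}_b\operatorname{Exp}_ov$ is within $O(\rho^{D+1})$ of its degree-$D$ Taylor polynomial on $\|v\|<\rho$. That polynomial has the same average on the true and the chosen configurations. So the true configuration satisfies
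$$\Big\|\sum_iw_i\operatorname{Log}_by_i\Big\|=O(\rho^{D+1}).$$
Averaging (3), with $\|g\|\le1$, bounds the defect by $O(\rho^{D+1})$. ∎
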